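\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}

\title{\bf\Large REACHABLE SETS AND SIMULTANEOUS CONTROL OF TWO LEVEL QUANTUM SYSTEMS WITH DRIFT AND ANISOTROPIC CONTROL BOUNDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the set of operators in $SU(2)$ that a two level quantum system with drift can reach at exactly a given time. The control lies in a centered, possibly flat, ellipsoid, and the drift is directed along a shortest axis. This covers every centered elliptic bound on a field orthogonal to the drift. The circular case is a theorem of Albertini and D'Alessandro, which rests on a rotational symmetry that is absent here. With two or three controls, we prove that a regular extremal leaves the boundary of the reachable set when the larger of two explicit elliptic integrals reaches $\pi$. For a single control orthogonal to a nonzero drift, the description reduces to elementary inequalities. We apply the first result to the minimum time synchronization of $N$ independently controlled qubits.
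\end{abstract}

\section{Introduction}

In \cite{AD}, Albertini and D'Alessandro determined the set $\R(T)$ of operators that a two level quantum system ({\it qubit}) can reach at exactly time $T$. Their model has a drift and two controls orthogonal to it, with $u_x^2+u_y^2\le\gamma^2$. Their Theorem 1 says that $\R(T)$ is bounded by the part of the extremal front on which a certain phase is at most $\pi$. These sets are needed in order to drive several qubits to their targets at the same instant. Because of the drift, $\R(T)$ need not grow with $T$, so the minimum time for a target does not tell us at which later times it is available.

The circular bound is essential to that analysis. It is invariant under rotations about the drift axis, so the drift disappears in the interaction picture and the problem descends to the unit disc. The same symmetry underlies the syntheses in \cite{AD0,GGS}, Romano's reachable sets for controls in a ball or a cylinder \cite{Rom,Rom2}, and the cut loci in \cite{BR,PS}. An analogous symmetry is used for systems with more levels in \cite{ADS}. If the two fields have different strengths, with
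\[
u_x^2/\gamma_1^2+u_y^2/\gamma_2^2\le1,\qquad \gamma_1>\gamma_2,
\]
both reductions are lost. The bound rotates in the interaction picture, and the problem is three dimensional. A family of optimal extremals given by elliptic functions appears in \cite{Per}, but we know of no description of the reachable sets for unequal strengths in the presence of a drift. For a single control, necessary conditions for time optimality and bounds on the number of switchings are given in \cite{AG,BC,Aiello}. The reachable sets of its planar analogue, the Dubins car, are studied in \cite{PPF}.

The goal of this paper is to extend the theorem of \cite{AD} to these models. We allow any centered ellipsoid with semi-axes $\gamma_1\ge\gamma_2\ge\gamma_3\ge0$, and a drift of any strength along the third axis. The main result, Theorem \ref{main}, treats $\gamma_2>0$. It gives the exact time at which each regular extremal leaves the boundary of the reachable set. It also shows that the truncated fronts, for all scalings of the bound, cover an open dense subset of $SU(2)$ exactly once. Theorem \ref{single} treats the limit of a single control with nonzero drift. Other directions of the drift are not covered, and the criterion can fail for them (Remark \ref{disc}).

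The outline of the proof is familiar from sub-Riemannian geometry (see \cite{Sach}): reflections bound the time of optimality, conjugate points are excluded before that time, and a global inversion argument concludes. The main work is in the second step. It rests on a factorization of the propagator (Proposition \ref{chord}) and on a trace formula derived from it.

In section \ref{model} we introduce the model and recall the maximum principle. In section \ref{ext} we integrate the extremals and define their two phases. The reachable sets are described in section \ref{reach} and applied to synchronization in section \ref{sync}. The lemma on conjugate points is proved in the appendix.

\section{The control problem for a two level system with anisotropic bounds}\label{model}

The matrices
\[
e_1=\begin{pmatrix}0&\ii\\ \ii&0\end{pmatrix},\qquad
e_2=\begin{pmatrix}0&-1\\ 1&0\end{pmatrix},\qquad
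e_3=\begin{pmatrix}\ii&0\\ 0&-\ii\end{pmatrix}
\]
are twice the matrices $\tilde\sigma_{x,y,z}$ of \cite{AD} and multiply like the quaternion units. We write $X\in SU(2)$ as $q_0{\bf 1}+\sum q_ie_i$ and identify $v\in\RR^3$ with $\sum v_ie_i$. Put $\Ad_Xv=XvX^{-1}$. For a unit vector $n$, the map $\Ad_{e^{\beta n}}$ is the rotation by $2\beta$ about $n$. In particular $\Ad_n=-r_n$, where $r_n$ is the reflection in the plane $n^\perp$. We write $r_i$ for $r_{e_i}$.

The Schr\"odinger operator equation is
\begin{equation}\label{sys}
\dot X=\tfrac12(\omega e_3+u)X,\qquad X(0)={\bf 1},
\end{equation}
where $u$ is measurable with values in
\[
\E=\{(\gamma_1v_1,\gamma_2v_2,\gamma_3v_3):|v|\le1\},\qquad \gamma_1\ge\gamma_2\ge\gamma_3\ge0 .
\]
We always assume either that $\gamma_2>0$, with any $\omega\in\RR$, or that there is a {\it single control}, by which we mean $\gamma_1>\gamma_2=0$ and $\omega>0$. The sign of $\omega$ can be reversed by conjugation with $e_1$.

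Let $\R_s(T)$ be the set reached at time $T>0$ with controls in $s\E$, and let $\R(T)=\R_1(T)$. These sets are compact by Filippov's theorem \cite{AS}. They depend continuously on $s$ and on the $\gamma_i$ in the Hausdorff distance.

For $i=1,2$, extend $r_i$ to $SU(2)$ as the change of sign of $q_i$. This map reverses products, and it preserves $\E$ and the drift. Hence
\begin{equation}\label{refl}
\text{if $u(t)$ leads to $X$ in time $T$, then $r_iu(T-t)$ leads to $r_iX$.}
\end{equation}
We call the spheres $q_1=0$ and $q_2=0$ the {\it mirrors}. Their complement $\G=\{q_1q_2\neq0\}$ consists of the matrices whose off-diagonal entries are neither real nor purely imaginary.

Set $(a,b,c)=(\gamma_1^2,\gamma_2^2,\gamma_3^2)$ and $A=\operatorname{diag}(a,b,c)$. For $\xi=(x,y,z)$ put
\[
h(\xi)=\max_{u\in\E}u\cdot\xi=\sqrt{\xi\cdot A\xi},\qquad H(\xi)=\omega z+h(\xi).
\]
A control is {\it extremal} if there is a unit vector $\xi_0$ such that the covector $\xi(t)=\Ad_{X(t)}\xi_0$ satisfies $u\cdot\xi=h(\xi)$ almost everywhere. Then $\dot\xi=(\omega e_3+u)\times\xi$, and $H(\xi)$ has a constant value $E$. We use the Pontryagin Maximum Principle \cite[Chapter 12]{AS} in two forms.
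\begin{itemize}
\item[(P1)] A control that leads to a point of $\partial\R(T)$ is extremal.
\item[(P2)] If $s>0$ is the least number with $X_f\in\R_s(T)$, then every control in $s\E$ that leads to $X_f$ is extremal for $s\E$.
\end{itemize}
For (P2), take $u/s$ as the control and $s$ as a constant state to be minimized. If the covector of $X$ were zero, that of $s$ would be constant, and transversality would force all multipliers to vanish.

Suppose $\gamma_2>0$ and let $\Sigma=\{\xi\in S^2:h(\xi)>0\}$. If $c>0$, then $\Sigma=S^2$. If $c=0$, only the poles $\pm e_3$ are missing. Each pole is then isolated in its level set of $H$, because $h\ge\gamma_2\sqrt{x^2+y^2}$ while $1-|z|\le x^2+y^2$. So an extremal either rests at a pole with $u\equiv0$, or stays in $\Sigma$ and has $u=\nabla h(\xi)$. We call the latter extremals {\it regular}. There is one for each $\xi_0\in\Sigma$, and its control is analytic in $t$.

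For a single control $u=u_xe_1$ we have $\dot x=-\omega y$ and $\dot y=\omega x-u_xz$. Thus $u_x=\pm\gamma_1$ where $x\ne0$, and $u_x=0$ almost everywhere on the set where $x=0$.

\begin{lemma}\label{top}
$\R(T)$ is the closure of its interior, and $\partial\R(T)$ is the closure of $\partial\R(T)\cap\G$.
\end{lemma}

\begin{proof}
If $u\not\equiv0$ is admissible and $0<\epsilon<1$, then $(1-\epsilon)u$ is not extremal. By (P1) it leads to an interior point, which proves the first claim.

Let $X\in\partial\R(T)$ and take a small ball $U$ centered at $X$. Then $U\cap\G$ contains points of $\R(T)$ and points outside it. The reflections in the mirrors through $X$ permute the components of $U\cap\G$ transitively, and they preserve $\R(T)$. So each component contains points of both kinds, and hence a boundary point.
\end{proof}

\section{Properties of the regular extremals}\label{ext}

In this section $\gamma_2>0$. Along a regular extremal we use the time
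\[
\tau=\int_0^t\frac{\dd t}{h(\xi(t))},
\]
and a prime denotes $\dd/\dd\tau$. Put
\[
d=c-\omega^2,\qquad \mu=\omega E,\qquad Q=\operatorname{diag}(a,b,d),\qquad W(p)=Qp+\mu e_3 .
\]
Since $h=E-\omega z$, we have
\begin{equation}\label{gyro}
X'=\tfrac12W(\xi)X,\qquad \xi'=W(\xi)\times\xi,\qquad \xi\cdot Q\xi+2\mu z=E^2 .
\end{equation}
These are the classical equations of the Zhukovsky--Volterra gyrostat. Define
\[
P(\lambda)=\lambda(\lambda-d)-E^2(\lambda-c),\qquad \Delta(\lambda)=(a-\lambda)(\lambda-b)P(\lambda),
\]
and let $\lambda_1(\tau),\lambda_2(\tau)$ solve
\begin{equation}\label{lam}
\lambda_i''=\frac12\frac{\dd\Delta}{\dd\lambda}(\lambda_i),\qquad \lambda_1(0)=a,\quad\lambda_2(0)=b,\quad \lambda_i'(0)=0 .
\end{equation}
Then $\lambda_i'^2=\Delta(\lambda_i)$. The two {\bf phases} of the extremal, and their maximum, are
\begin{equation}\label{phases}
\beta_i=\frac12\int_0^\tau\lambda_i\,\dd\tau,\qquad \Theta=\max(\beta_1,\beta_2).
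\end{equation}
When $\lambda_i$ is not constant, $\beta_i$ is the elliptic integral $\frac12\int\lambda\,|\dd\lambda|/\sqrt{\Delta}$.

The last equation in (\ref{gyro}) and $|\xi|=1$ give, for every $\lambda$,
\begin{equation}\label{Pid}
P(\lambda)=\big((\lambda-d)z-\mu\big)^2+(\lambda-d)\big((\lambda-a)x^2+(\lambda-b)y^2\big).
\end{equation}
So $P(a)\ge0$, and also $P(c)=c\omega^2\ge0$. A solution of (\ref{lam}) is either constant, or it moves to the side where $\Delta>0$ and never passes the next root. In particular, $\lambda_2$ can go below $b$ only if $P(b)<0$, and then $P$ has a root in $[c,b)$. It follows that
\begin{equation}\label{range}
b\le\lambda_1\le a,\qquad c\le\lambda_2\le a .
\end{equation}
Thus the phases are strictly increasing and $\Theta\to\infty$. We denote by $t_*(\xi_0)$ the unique time $t$ at which $\Theta=\pi$.

Call an extremal {\it generic} if $a>b>c$, $x_0y_0\ne0$, and the complex roots of $\Delta$ are simple. Generic data $(a,b,c,\omega,\xi_0)$ are dense. Indeed, the discriminant of $\Delta$ is analytic in these data, and it is not identically zero because $P=(\lambda-c)(\lambda-E^2)$ when $\omega=0$.

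The next proposition expresses $X$ through the chord from $\xi_0$ to the mirror image of $\xi$. The fact that such chords sweep out a quadric is classical, and belongs to the geometry of Poncelet's theorem.

\begin{proposition}\label{chord}
Consider a generic extremal, fix $i\in\{1,2\}$, and put $\eta=r_i\xi$. There are analytic functions $\ell(\tau)\in\RR$ and $n(\tau)\in S^2$ with $\xi_0-\eta=\ell n$ and $n(0)=e_i$. They satisfy
\begin{equation}\label{fact}
e_iX=n\,e^{\beta_i\xi_0},\qquad n\cdot Qn=\lambda_i .
\end{equation}
Moreover, with $B=Q-\lambda_iI$ and $g=B\eta+\mu e_3$,
\begin{equation}\label{nprime}
n\times n'=-\tfrac12g,\qquad n\cdot g=n\cdot Bn=0,\qquad \lambda_i'=\det(Bn,n,g).
\end{equation}
\end{proposition}

\begin{proof}
The vector $\xi_0-\eta$ is analytic and is a nonzero multiple of $e_i$ at $\tau=0$. Factoring out its isolated zeros gives $\ell$ and $n$. It suffices to prove the identities where $\ell\ne0$.

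Put $\lambda=n\cdot Qn$, and for now define $B$ and $g$ with this $\lambda$. Both $\xi_0$ and $\eta$ lie on the unit sphere and on the quadric in (\ref{gyro}). Therefore
\begin{equation}\label{dots}
n\cdot\xi_0=-n\cdot\eta=\ell/2,\qquad \eta=r_n\xi_0,\qquad n\cdot W(\eta)=-\ell\lambda/2 .
\end{equation}
Both $\Ad_{e_iX}$ and $\Ad_n$ send $\xi_0$ to $-\eta$. So $e_iX=ne^{\beta\xi_0}$ for an analytic function $\beta$ with $\beta(0)=0$. Taking right logarithmic derivatives gives
\[
-\tfrac12W(\eta)=n\times n'-\beta'\eta .
\]
The scalar product with $n$ yields $\beta'=\lambda/2$. Hence $n\times n'=-g/2$, $n'=\frac12n\times g$, and $\lambda'=2Bn\cdot n'=\det(Bn,n,g)$. It remains to prove that $\lambda=\lambda_i$.

First, $\lambda$ is not constant. Since $n\cdot Bn=n\cdot g=0$, the line $\eta+\RR n$ lies on the quadric $p\cdot Bp+2\mu p_3=E^2-\lambda$. For $\lambda=\lambda(0)$ we have $P(\lambda)\ne0$, so this quadric is a cylinder with axis $e_i$ over a nondegenerate conic. Constancy of $\lambda$ would give $n\equiv e_i$, and $z$ would be constant. But $z'(0)=(a-b)x_0y_0\ne0$.

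So $B$ is invertible except at isolated times. The Gram matrix of $Bn,n,g$ for the bilinear form $B^{-1}$ has first row $(0,1,0)$ and last diagonal entry
\[
g\cdot B^{-1}g=E^2-\lambda+\frac{\mu^2}{d-\lambda}=\frac{P(\lambda)}{d-\lambda}.
\]
Its determinant gives $\lambda'^2/\det B=-P(\lambda)/(d-\lambda)$, that is, $\lambda'^2=\Delta(\lambda)$. Differentiating and dividing by $\lambda'$, we obtain (\ref{lam}).
\end{proof}

Take the scalar parts of the first equation in (\ref{fact}) and of its product with $\xi_0$ on the right. By continuity in the data, we obtain for {\it every} regular extremal
\begin{equation}\label{Z}
Z_i:=q_i(X\xi_0)+\ii\,q_i(X)=\pm\tfrac12|\xi_0-r_i\xi|\,e^{\ii\beta_i}.
\end{equation}
In particular, $X$ lies on the mirror $q_i=0$ when $\beta_i=\pi$.

\begin{lemma}\label{uniq}
Along a regular extremal, suppose that $\Ad_{X(t)}v\in\RR\xi(t)+\ker A$ for all $t\in[0,T]$, where $T>0$. Then $v\in\RR\xi_0$. Consequently, the control of a regular extremal determines $\xi_0$.
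\end{lemma}

\begin{proof}
Only the case $c=0$ needs an argument. If $v\notin\RR\xi_0$, then $\nu=\xi\times\Ad_Xv$ is nonzero and orthogonal to $e_3$. Hence $0=\dot\nu\cdot e_3=(u\times\nu)\cdot e_3$. Since $u\perp e_3$, the vector $u$ is parallel to $\nu$, contradicting $u\cdot\xi=h>0$.

If $\hat\xi_0$ gives the same control, then $A\hat\xi/h(\hat\xi)=A\xi/h(\xi)$. The first claim gives $\hat\xi_0=\pm\xi_0$, and $u\cdot\hat\xi>0$ fixes the sign.
\end{proof}

\section{Description of the reachable sets}\label{reach}

\subsection{Systems with two or three controls}

Fix $T>0$. For $s>0$ and $\xi_0\in\Sigma$, consider the regular extremal for the control set $s\E$, so that $a,b,c$ are replaced by $s^2a,s^2b,s^2c$. Let $\Phi(s,\xi_0)$ be its endpoint and $\Theta(s,\xi_0)$ its larger phase, both at time $T$. Define
\[
\D=\{(s,\xi_0):\Theta(s,\xi_0)<\pi\},\qquad \F_T=\{\Phi(1,\xi_0):\Theta(1,\xi_0)<\pi\}.
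\]

\begin{theorem}\label{main}
Let $\gamma_1\ge\gamma_2\ge\gamma_3\ge0$ with $\gamma_2>0$, and let $\omega\in\RR$ and $T>0$.
\begin{enumerate}
\item $\Phi$ is an analytic diffeomorphism of $\D$ onto an open subset of $SU(2)$ containing $\G$. For $(s,\xi_0)\in\D$, we have $\Phi(s,\xi_0)\in\R(T)$ if and only if $s\le1$.
\item The front $\F_T$ is empty or an embedded analytic surface, and
\begin{align*}
\R(T)&=\{e^{\omega Te_3/2}\}\cup\{\Phi(s,\xi_0):0<s\le1,\ \Theta(s,\xi_0)\le\pi\},\\
\partial\R(T)&=\overline{\F_T}.
\end{align*}
\item The regular extremal for $\E$ with initial covector $\xi_0$ ends on $\partial\R(T)$ if $T<t_*(\xi_0)$, and in the interior of $\R(T)$ if $T>t_*(\xi_0)$.
\end{enumerate}
\end{theorem}

To decide whether $X_f\in\G$ is reachable, one therefore finds the unique solution of $\Phi(s,\xi_0)=X_f$ in $\D$ and checks whether $s\le1$. No comparison between different extremals is needed. Since $SU(2)$ is connected, we also obtain the following.

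\begin{corollary}\label{Tstar}
Under the assumptions of Theorem \ref{main}, $\R(T)=SU(2)$ if and only if $T\ge T^*:=\sup_{\Sigma}t_*$.
\end{corollary}

\begin{remark}\label{disc}
Let $\gamma_1=\gamma_2=\gamma$ and $\gamma_3=0$. Then $z$ is constant and $\lambda_1=\lambda_2=\gamma^2$. In the interaction picture the control rotates with frequency $\varpi=-\gamma z/\sqrt{1-z^2}$, and $\Theta=\frac T2\sqrt{\varpi^2+\gamma^2}$. The time variable of \cite[Theorem 1]{AD} is our $T/2$, so $\Theta\le\pi$ is exactly the range of frequencies in that theorem. Here $T^*=2\pi/\gamma$. By inclusion of control sets, $T^*\le2\pi/\gamma_2$ in general.

The assumption on the drift axis cannot simply be dropped. If $\gamma_3>\gamma_1=\gamma_2$, the extremal $\xi\equiv e_3$ has $t_*=2\pi\gamma_3/\gamma_1^2$, but the reachable set is all of $SU(2)$ at the earlier time $2\pi/\gamma_1$.
\end{remark}

The proof of the theorem uses the following lemma, which is proved in the appendix.

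\begin{lemma}\label{conj}
The differential of $\Phi$ is invertible at every point of $\D$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Compactness.} By (\ref{range}), with $b$ and $h$ those of $\E$,
\[
\Theta(s,\xi_0)\ge\frac{sb}2\int_0^T\frac{\dd t}{h(\xi(t))}.
\]
Since $h\le\gamma_1$, the condition $\Theta\le\pi$ bounds $s$ from above. Then $h(\xi(t))\le h(\xi_0)+Ct$ with a fixed $C$. If also $s\ge s_0>0$, the same inequality bounds $h(\xi_0)$ away from zero. Thus $\{s\ge s_0,\ \Theta\le\pi\}$ is compact in $(0,\infty)\times\Sigma$. These bounds are uniform when $(\omega,A)$ varies in a compact set on which $b>0$.

\smallskip
{\it Each $X_f\in\G$ has exactly one preimage in $\D$.} Deform the system by
\[
\omega_\rho=(1-\rho)\omega,\qquad A_\rho=(1-\rho)A+\rho I,\qquad 0\le\rho\le1 .
\]
All these systems satisfy our assumptions. Let $\mathcal K$ be the set of $(\rho,s,\xi_0)$ with $\Phi_\rho(s,\xi_0)=X_f$ and $\Theta_\rho(s,\xi_0)\le\pi$. On $\mathcal K$, the number $s$ is bounded away from zero, since the free evolution has $q_1=0$. So $\mathcal K$ is compact. By (\ref{Z}), $\Theta_\rho<\pi$ on $\mathcal K$.

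By Lemma \ref{conj} and the implicit function theorem, the number of points of $\mathcal K$ over $\rho$ is finite and locally constant. At $\rho=1$ we have $\Phi=e^{sT\xi_0/2}$ and $\Theta=sT/2$, so this number is one.

\smallskip
{\it The preimage has the least possible $s$.} Let $s>0$ be the least number with $X_f\in\R_s(T)$. By (P2), a control $u$ in $s\E$ leading to $X_f$ is that of a regular extremal. Suppose that $\beta_i>\pi$ at time $T$. Then, for some $t_0\in(0,T/2)$, the subarc on $[t_0,T-t_0]$ has $i$-th phase exactly $\pi$. By (\ref{Z}), its propagator is fixed by $r_i$.

Replace $u(t)$ by $r_iu(T-t)$ on this subinterval. By (\ref{refl}) the new control still leads to $X_f$, so it is analytic by (P2). It agrees with $u$ on $[0,t_0]$, and hence everywhere. Thus $u(t)=r_iu(T-t)$ on the subinterval and, by analyticity, on $[0,T]$. This gives $r_iX_f=X_f$, a contradiction. So $\Theta\le\pi$, and this extremal is the one found in the previous step.

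\smallskip
{\it Part 1.} If two points of $\D$ had the same image, disjoint neighborhoods of them would have overlapping open images. The overlap would meet $\G$, which is impossible. So $\Phi$ is a diffeomorphism onto its image.

If $s\le1$, clearly $\Phi(s,\xi_0)\in\R(T)$. The open set $\Phi(\D\cap\{s>1\})$ misses $\R(T)\cap\G$ by the previous step. This intersection is dense in $\R(T)$ by Lemma \ref{top}, so the open set misses $\R(T)$.

\smallskip
{\it Part 2.} By part 1, $\F_T$ is embedded and
\[
\partial\R(T)\cap\G\subseteq\F_T\subseteq\partial\R(T).
\]
Lemma \ref{top} gives $\partial\R(T)=\overline{\F_T}$. Every point of $\R(T)$ is a limit of points $\Phi(s_k,\xi_k)$ with $s_k\le1$ and $\Theta<\pi$. After passing to a subsequence, either $s_k\to0$ or the parameters converge in $(0,1]\times\Sigma$. This proves the formula for $\R(T)$.

\smallskip
{\it Part 3.} The first claim follows from part 2. Suppose that $T>t_*(\xi_0)$ and $X(T)\in\partial\R(T)$, and choose $T_1\in(t_*(\xi_0),T)$. A fixed control carries interior points to interior points, so $X(T_1)\in\partial\R(T_1)$. By part 2 and compactness, $X(T_1)$ is also reached by a regular extremal with control $\hat u$ and $\Theta\le\pi$ at time $T_1$.

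Follow $\hat u$ until $T_1$ and $u$ afterwards. By (P1) this control is analytic, so $\hat u=u$ on $[0,T_1]$. By Lemma \ref{uniq} the two extremals coincide. This contradicts $T_1>t_*(\xi_0)$.
\end{proof}

\subsection{Systems with a single control}

Let $\gamma_1=\gamma>0$, $\gamma_2=\gamma_3=0$ and $\omega>0$. Put
\[
\Omega=\sqrt{\omega^2+\gamma^2},\qquad \alpha=\arctan(\gamma/\omega),\qquad m_\pm=\pm\sin\alpha\,e_1+\cos\alpha\,e_3 .
\]
A {\it bang arc of angle} $\varphi$ has $u_x=\pm\gamma$, duration $2\varphi/\Omega$ and propagator $e^{\varphi m_\pm}$. A {\it free arc of angle} $\varphi$ has $u_x=0$, duration $2\varphi/\omega$ and propagator $e^{\varphi e_3}$.

\begin{theorem}\label{single}
For a single control, $\partial\R(T)$ is the closure of the set of endpoints of the following controls of total duration $T$.
\begin{itemize}
\item[(a)] Alternating bang arcs with $k\ge2$ switchings and angles $\varphi_1,\varphi,\dots,\varphi,\varphi_2$, where $0<\varphi_1,\varphi_2<\varphi<\pi$. With $\chi=\arccos(\cos\alpha\sin\varphi)$, we require $k\chi<\pi$ and
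\begin{equation}\label{bb}
\sin((k+1)\chi)\sin\varphi_1\sin\varphi_2+\sin((k-1)\chi)\sin(\varphi-\varphi_1)\sin(\varphi-\varphi_2)>0 .
\end{equation}
\item[(b)] A bang arc, a free arc and a bang arc, with angles $\varphi_1,\varphi,\varphi_2$, where $0<\varphi_1,\varphi_2<\pi$ and $\varphi>0$. Let $\kappa\in(0,\pi)$ be the argument of
\[
w=\sin(\varphi_1+\varphi_2)+2\ii\cos\alpha\sin\varphi_1\sin\varphi_2 .
\]
We require $\varphi+\kappa<\pi/2$ if the bang arcs have the same sign, and $\varphi+\max(\kappa,\pi/2)<\pi$ if they have opposite signs.
\end{itemize}
The set $\R(T)$ is the closure of the union of these sets of endpoints over all bounds in $(0,\gamma]$.
\end{theorem}

Since $\chi\ge\alpha$, condition (a) gives $k<\pi/\alpha$. This agrees with the bound of Agrachev and Gamkrelidze for time optimal controls \cite{AG} (see also \cite{BC}).

\begin{proof}
{\it The extremals.} These are read off from the level curves of $H=\omega z+\gamma|x|$, as in \cite{BC}. If $E>\omega$ or $E=-\omega$, the control is constant. If $E=\omega$, the level set consists of two circles that touch at $e_3$. The covector may rest at $e_3$, which gives free arcs, and interior bang arcs consist of full turns $e^{\pi m_\pm}=-{\bf 1}$.

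If $|E|<\omega$, the covector crosses $x=0$ transversally at $z=E/\omega$. All interior arcs then have the same angle $\varphi\in(0,\pi)$, determined by
\[
E=-\frac{\omega\cos\varphi}{\sqrt{1-\cos^2\alpha\sin^2\varphi}} .
\]
With $\nu=\sqrt{\omega^2-E^2}$, this gives $\tan\chi=\gamma/\nu$. After an angle $p\in[0,\varphi]$ along such an arc,
\begin{equation}\label{xarc}
|x|=\frac{2\nu\sin p\,\sin(\varphi-p)}{\Omega\sin\varphi}.
\end{equation}

\smallskip
{\it Approximation.} Let a superscript $\varepsilon$ refer to the ellipse with semi-axes $\gamma,\varepsilon,0$. The sets $\R^\varepsilon(T)$ decrease to $\R(T)$ as $\varepsilon\downarrow0$. So an interior point of $\R(T)$ has a neighborhood that misses every $\partial\R^\varepsilon(T)$, while every ball about a boundary point meets $\partial\R^\varepsilon(T)$ for small $\varepsilon$. By Theorem \ref{main}, $\partial\R(T)$ is therefore exactly the set of limits of points of $\F_T^\varepsilon$ along sequences $\varepsilon\to0$.

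Along a subsequence, the corresponding pairs $(X^\varepsilon,\xi^\varepsilon)$ converge uniformly and their controls converge weakly. The limit is an extremal of the single control system. We now compute the limit of $\Theta^\varepsilon$ for any sequence of extremals converging to one with the pattern of arcs in (a) or (b).

\smallskip
{\it Pattern (a).} For small $\varepsilon$, both $\lambda_1$ and $\lambda_2$ oscillate between $b$ and $a$, with a common half period $L$. Over a half period each phase increases by
\[
\frac12\int_b^a\frac{\lambda\,\dd\lambda}{\sqrt\Delta}\ \longrightarrow\ \frac12\int_0^{\gamma^2}\frac{\dd\lambda}{\sqrt{(\gamma^2-\lambda)(\lambda+\nu^2)}}=\chi .
\]
Apply Proposition \ref{chord} with $i=2$ from a generic point of the orbit. We have $\lambda_2=a$ exactly when $n=\pm e_1$, that is, when $\xi=r_1r_2\xi_0$. The rotation $r_1r_2$ commutes with the flow and exchanges the two points of the orbit with $x=0$. So $L$ is also the $\tau$-time between successive crossings of $x=0$.

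Hence $\tau(T)=kL+\tau_1$, where $\tau_1$ is the signed $\tau$-time from $\xi(0)$ to $(r_1r_2)^k\xi(T)$ within one half of the orbit. In the limit these two points lie at $p=\varphi-\varphi_1$ and $p=\varphi_2$. Integrating $\dd\tau=2\,\dd p/(\Omega\gamma|x|)$ with (\ref{xarc}), we find that $\tau_1$ tends to the number given by
\[
e^{\gamma\nu\tau_1}=\frac{\sin\varphi_1\sin\varphi_2}{\sin(\varphi-\varphi_1)\sin(\varphi-\varphi_2)} .
\]
For $b=c=0$, the solutions of (\ref{lam}) are $\lambda_2=0$ and $\lambda_1=(\gamma^2+\nu^2)(\cos^2\beta_1-\cos^2\chi)$. Integrating $\beta_1'=\lambda_1/2$ shows that $\delta=\beta_1(\tau_1)\in(-\chi,\chi)$ satisfies
\[
\frac{\sin(\chi+\delta)}{\sin(\chi-\delta)}=e^{\gamma\nu\tau_1}.
\]
Thus $\Theta^\varepsilon\to k\chi+\max(0,\delta)$. We have
\[
\sin(k\chi+\delta)\sin2\chi=\sin((k+1)\chi)\sin(\chi+\delta)+\sin((k-1)\chi)\sin(\chi-\delta).
\]
So the limit is less than $\pi$ exactly when $k\chi<\pi$ and (\ref{bb}) holds.

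\smallskip
{\it Pattern (b), with $\varphi_1\ne\varphi_2$.} By the symmetries (\ref{refl}), we may assume that $\varphi_1>\varphi_2$ and that the first arc is positive. Consider a continuous family of subintervals, growing from a point to $[0,T]$, and form $Z_i$ for the corresponding subarcs of the limit extremal. If $Z_i$ never vanishes, (\ref{Z}) shows that $\beta_i^\varepsilon$ tends to the increment of $\arg Z_i$ along the family.

Here $X=e^{\varphi_2m_\pm}e^{\varphi e_3}e^{\varphi_1m_+}$, and $X\xi_0$ is the same product with $\varphi+\pi/2$ in place of $\varphi$. Multiplying out gives
\begin{equation}\label{Zb}
(Z_1,Z_2)=e^{\ii\varphi}\sin\alpha\cdot
\begin{cases}
(\ii w,\ \sin(\varphi_1-\varphi_2))&\text{for equal signs},\\
(\ii\sin(\varphi_1-\varphi_2),\ w)&\text{for opposite signs}.
\end{cases}
\end{equation}
Start from a point just before the end of the first arc. Extend the subinterval to the end of that arc, and then backwards to its beginning. The formula for $|Z_i|$ in (\ref{Z}) shows that neither $Z_i$ vanishes. During this stage $Z_2$ is real and $Z_1$ moves from the positive real axis into the upper half plane. By (\ref{Zb}) with $\varphi=\varphi_2=0$, the increments of $\arg Z_1$ and $\arg Z_2$ are $\pi/2$ and $0$.

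Now extend through the free arc and the last arc, using (\ref{Zb}). The phases tend to $(\frac\pi2+\varphi+\kappa,\ \varphi)$ for equal signs, and to $(\frac\pi2+\varphi,\ \varphi+\kappa)$ for opposite signs. So $\lim\Theta^\varepsilon<\pi$ is equivalent to the conditions in (b).

\smallskip
{\it The listed endpoints lie on the boundary.} We must show that each listed extremal is a limit of $\varepsilon$-extremals. In case (a) it suffices to keep the same $\xi_0$, since the limit extremal is determined by $\xi_0$.

In case (b), assume that the first arc is positive and ends at time $t_1$. Let $\mathcal S$ be the compact set of extremal covector paths on $[0,T]$ that start at $\xi_0$. For such a path put $J=\pm(T-t_2)$, where $t_2\ge t_1$ is the time when it first leaves $e_3$, and the sign is that of the next bang. Put $J=0$ if it never leaves. This function is continuous on $\mathcal S$. By Tietze's theorem we extend it continuously to all continuous paths.

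Take a short arc of initial points through $\xi_0$, transversal to the level curve. At its end with $E>\omega$ the extremal has $J$ close to $T-t_1$. At its end with $E<\omega$ the extremal has $J$ close to $-(T-t_1)$. The same holds for the $\varepsilon$-extremals from these two points when $\varepsilon$ is small. So some $\varepsilon$-extremal starting on the arc has the same $J$ as the given extremal.

Shrink the arc and let $\varepsilon\to0$. A limit path lies in $\mathcal S$ and has this value of $J$, so it is the given path because $\varphi_2<\pi$. The case $\varphi_1=\varphi_2$ follows by taking the closure.

\smallskip
{\it The listed endpoints are dense in the boundary.} Consider first an extremal with $E=\omega$ that contains a full turn. Since $-{\bf 1}$ is central, its endpoint is $\pm e^{\varphi_2m_\pm}e^{\varphi e_3}e^{\varphi_1m_\pm}$, with $0\le\varphi_1,\varphi_2<\pi$ and $\varphi\ge0$. Suppose $\varphi_1,\varphi>0$. Move all full turns to the beginning, with the sign opposite to that of the arc $\varphi_1$. The resulting control has the same duration and endpoint and is not extremal, so this endpoint is interior.

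For fixed $T$, all other extremals not treated above have their endpoints on countably many smooth curves. They have at most one switching, or an end arc of extreme length, or $E=\omega$ and $\varphi\varphi_1\varphi_2(\varphi_1-\varphi_2)=0$.

Let $U\subset\G$ be a ball about a boundary point. By Lemma \ref{top}, $U$ contains both interior and exterior points. In a chart, $\partial\R(T)$ therefore meets every member of an open family of parallel segments, and countably many smooth curves cannot do this. So $U$ contains a boundary point whose limit extremal has one of the two patterns treated above, with $\lim\Theta^\varepsilon\le\pi$. Equality is excluded by (\ref{Z}), since the point lies in $\G$. Lemma \ref{top} now completes the description of the boundary.

Finally, suppose that a ball about a point of $\R(T)$ misses $\partial\R_s(T)$ for all $s\in(0,1]$. By continuity in $s$, it is contained in all these sets $\R_s(T)$. This is impossible, because they shrink to a point as $s\to0$.
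\end{proof}

\begin{corollary}
For a single control with $\gamma\ge\sqrt3\,\omega>0$, we have $\R(T)=SU(2)$ if and only if
\[
T\ge T^*:=\frac\pi\omega+\frac{2\pi}{\sqrt{\omega^2+\gamma^2}} .
\]
\end{corollary}

\begin{proof}
If $\R(T)=SU(2)$, the same holds at all later times. So it suffices to show that the durations in Theorem \ref{single} are less than $T^*$ and come arbitrarily close to it. Here $\alpha\ge\pi/3$ and $\Omega\ge2\omega$.

In (a) we must have $k=2$, and (\ref{bb}) becomes
\[
\sin(\varphi_1+\varphi_2-\varphi)<4\cos^2\alpha\,\sin\varphi\sin\varphi_1\sin\varphi_2 .
\]
The right side is at most $\sin\varphi$. Since $\varphi_1+\varphi_2<2\varphi$, this forces $\varphi_1+\varphi_2<\pi$. The duration is then less than $4\pi/\Omega\le T^*$.

In (b), if $\kappa\le\pi/2$, then $\varphi_1+\varphi_2\le\pi$ and $\varphi<\pi/2$, as required. If $\kappa>\pi/2$, put $\bar\varphi=(\varphi_1+\varphi_2)/2>\pi/2$. From $\sin\varphi_1\sin\varphi_2\le\sin^2\bar\varphi$ we get $\cot\kappa\le\cot\bar\varphi$, so $\bar\varphi\le\kappa$. The duration is less than $2(\pi-\kappa)/\omega+4\kappa/\Omega\le T^*$.

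Opposite signs with $\varphi_1=\varphi_2=\pi/2$ and $\varphi\uparrow\pi/2$ give durations tending to $T^*$.
\end{proof}

\section{Minimum time synchronization of $N$ qubits}\label{sync}

Consider $N$ independently controlled systems (\ref{sys}), each satisfying the assumptions of Theorem \ref{main}. Each has its own frequency $\omega_j$, control set $\E_j$ and target $X_{f,j}$. Let $\mathcal T_j$ be the set of times at which system $j$ can be at its target. It is closed, it is determined by Theorem \ref{main}, and by Corollary \ref{Tstar} it contains a half line. The minimum time for synchronous control is $T_{\rm sync}=\min\bigcap_j\mathcal T_j$.

\begin{proposition}\label{times}
Let $\gamma_2>0$ and $X_f\in\G$. The least number $s(T)$ with $X_f\in\R_{s(T)}(T)$ is an analytic function of $T>0$. The set of times at which $X_f$ is reachable is a finite union of closed intervals, possibly reduced to points, of which the last is unbounded.
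\end{proposition}

\begin{proof}
The number $s(T)$ is the first component of the unique solution of $\Phi=X_f$ in $\D$. It is analytic by Lemma \ref{conj} and the implicit function theorem. We have $s(T)\to\infty$ as $T\to0$, and $s(T)\le2\pi/(\gamma_2T)$ by Remark \ref{disc}. So the equation $s(T)=1$ has finitely many solutions.
\end{proof}

The procedure of \cite{AD} now extends to these systems, in the following form.

\medskip
\noindent{\bf ALGORITHM}
\begin{enumerate}
\item Set $T=0$.
\item For each $j$, find the least $T_j\ge T$ in $\mathcal T_j$.
\item If $\max_jT_j>T$, replace $T$ by this maximum and return to step 2.
\item Otherwise stop. Drive each system with the control given by part 2 of Theorem \ref{main} for its target and the time $T$.
\end{enumerate}

The successive values of $T$ increase and never exceed $T_{\rm sync}$. Their limit lies in every $\mathcal T_j$, so it equals $T_{\rm sync}$. Each new value is the left endpoint of a component of some $\mathcal T_j$. By Proposition \ref{times}, the algorithm therefore stops after finitely many steps when all the targets lie in $\G$.

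\section*{Appendix: Proof of Lemma \ref{conj}}

Replacing $\E$ by $s\E$, we may work at $s=1$. For $v,w$ tangent to $S^2$ at $\xi$, write $v\wedge w=\xi\cdot(v\times w)$, so that $(p\times\xi)\wedge w=p\cdot w$. The vector field $V=\nabla H\times\xi$ satisfies $V\wedge w=\dd H(w)$, and so its flow $f_t$ preserves area. Thus
\[
M=\Ad_{X(t)}^{-1}\circ\,\dd f_t
\]
is a linear map of $T_{\xi_0}S^2$ with determinant one. We write $V_0=V(\xi_0)$ and $h_0=h(\xi_0)$.

\subsection*{1. Reduction to a bound on an angle}

Let $(\delta s,v)$ be in the kernel of $\dd\Phi$. Since $u=s\nabla h(\xi)$ and $D^2h\,\xi=0$,
\[
0=\xi_0\cdot(2X^{-1}\delta X)=\int_0^T\xi\cdot\delta u\,\dd t=\delta s\int_0^Th\,\dd t .
\]
So $\delta s=0$. Differentiating $f_T(\xi_0)=\Ad_{X(T)}\xi_0$ then gives $Mv=v$.

For $v\ne0$, let $\psi(v)$ be the clockwise angle from $v$ to $Mv$, chosen continuous in $t$ and zero at $t=0$. The lemma follows if we prove that
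\begin{equation}\label{angle}
0<\psi(v)\le2\Theta\qquad\text{for all $v\neq0$, whenever $t>0$ and $\Theta<\pi$.}
\end{equation}

The vector $\zeta=\dd f_t(v)$ satisfies $\dot\zeta=\nabla H\times\zeta+(D^2h\,\zeta)\times\xi$. Hence
\[
\frac{\dd}{\dd t}Mv=\Ad_X^{-1}\big((D^2h\,\zeta)\times\xi\big),\qquad \dot\psi=\frac{\zeta\cdot D^2h\,\zeta}{|\zeta|^2}\ge0 .
\]
The kernel of $D^2h$ is $\RR\xi+\ker A$. If $\psi(v)=0$ at a positive time, then up to that time $\zeta=\Ad_Xv$ lies in this kernel. This contradicts Lemma \ref{uniq}, and the lower bound follows.

By continuity in the data, it is enough to prove the upper bound for generic extremals.

\subsection*{2. The trace formula}

Fix $i$ and use the notation of Proposition \ref{chord}. Put
\[
M_i=\Ad_{e^{\beta_i\xi_0}}M=r_nr_i\,\dd f_t .
\]
The clockwise angle from $v$ to $M_iv$ is $\psi_i(v)=\psi(v)-2\beta_i$.

We have $\eta'=-g\times\eta$, $r_ng=g$ and $r_n\eta=\xi_0$. Therefore
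\[
h\,M_iV_0=r_n\eta'=g\times\xi_0,\qquad h_0V_0=(g+\ell Bn)\times\xi_0 .
\]
By (\ref{nprime}), $g\times Bn=\lambda_i'n$. Together with (\ref{dots}), this gives
\begin{equation}\label{wedge}
k_i:=M_iV_0\wedge V_0=\frac{\ell\,\xi_0\cdot(g\times Bn)}{h_0h}=\frac{\ell^2\lambda_i'}{2h_0h}.
\end{equation}
In particular, $\sin\psi_i(V_0)$ has the sign of $\ell^2\lambda_i'$.

We claim that, if $\lambda_i\ge b$ and $P(\lambda_i)>0$ on $[0,\tau]$, then
\begin{equation}\label{trace}
\tr M_i-2=\frac{\ell^2\lambda_i'}{2h_0h}\,K_i,\qquad K_i=\int_0^\tau\frac{\lambda_i(\lambda_i-c)}{P(\lambda_i)}\,\dd\tau .
\end{equation}
By continuity, we may assume that $k_i\ne0$ at the time considered. Freeze the rotation $O=r_ir_n$ at this time, so that $O\xi_0=\xi$ and $M_i=O^{-1}\dd f_t$.

The function $H(Op)-H(p)$ vanishes at $p=\xi_0$, and its derivative along $V_0$ is $V(\xi)\wedge OV_0=k_i$. So there are a smooth curve $p(E)$ through $\xi_0$ and a smooth function $t(E)$ with
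\[
H(p(E))=E,\qquad f_{t(E)}(p(E))=Op(E).
\]
Write $p_E$ and $t_E$ for their derivatives. Differentiation gives $V_0\wedge p_E=1$ and $M_i^{-1}p_E=p_E+t_EV_0$. The $p_E$-component of $M_i^{-1}V_0$ is $V_0\wedge M_i^{-1}V_0=k_i$. Since $\det M_i=1$, the matrix of $M_i^{-1}$ in the basis $V_0,p_E$ is
\[
\begin{pmatrix}1+k_it_E&t_E\\ k_i&1\end{pmatrix}.
\]
Hence $\tr M_i=2+k_it_E$, and it remains to prove that $t_E=K_i$.

The third component of the first equation in (\ref{nprime}) reads
\[
2(n_1n_2'-n_2n_1')=(\lambda_i-d)z-\mu,
\]
and $\lambda_i-d=(a-d)n_1^2+(b-d)n_2^2>0$. Substituting for $z$ in $\dd t=(E-\omega z)\dd\tau$ gives
\begin{equation}\label{time}
t=\int\frac{\lambda-c}{\lambda-d}\,\frac{E\,|\dd\lambda|}{\sqrt{(a-\lambda)(\lambda-b)P(\lambda)}}
-2\omega\int\frac{n_1\dd n_2-n_2\dd n_1}{(a-d)n_1^2+(b-d)n_2^2},
\end{equation}
where the integrals follow $\lambda_i$ and $n$.

For the extremal starting at $p=p(E)$, the final chord is $p-r_np$, which is parallel to the frozen $n$. So the final value of $\lambda_i$ does not depend on $E$. The only turning points of $\lambda_i$ are $a$ and $b$, so the first integral in (\ref{time}) runs over fixed intervals.

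The second integrand is a closed form on $S^2\setminus\{\pm e_3\}$, integrated from $e_i$ to $\pm n$. Its integral has countably many possible values. By (\ref{time}) it is continuous in $E$, so it is constant. Finally,
\[
\frac{\partial}{\partial E}\frac{E}{\sqrt{P}}=\frac{\lambda(\lambda-d)}{P^{3/2}} .
\]
Differentiating (\ref{time}) gives $t_E=K_i$, which proves (\ref{trace}).

\subsection*{3. The upper bound on the angle}

If $\tr M_i<2$, then $M_i$ has no positive eigenvalue, so $\psi_i(v)\ne0$ for every $v\ne0$. In that case all the angles $\psi_i(v)$ have the same sign. For a generic extremal $P(a)>0$ and $P(b)\ne0$, so there are two cases.

\medskip
\noindent{\bf Case: $P>0$ on $[b,a]$.}

\smallskip
Both $\lambda_1$ and $\lambda_2$ oscillate between $b$ and $a$, and $\lambda_2(\tau)=\lambda_1(\tau+L)$, where $L$ is the half period. On each interval $[mL,(m+1)L]$ one of them, say $\lambda_i$, decreases, and the other, $\lambda_j$, increases. At the endpoints $\beta_1=\beta_2$, and so $\psi_1=\psi_2$.

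Suppose that $\psi_1(V_0)=\psi_2(V_0)=0$ at $mL$, as is true for $m=0$. By (\ref{wedge}) and continuity, on the whole interval
\[
-\pi\le\psi_i(V_0)\le0\le\psi_j(V_0)\le\pi .
\]
The two angles are equal at $(m+1)L$, so both vanish there. By induction, these inequalities hold on every interval.

Inside the interval, $\lambda_i'<0$ and $K_i>0$. By (\ref{trace}), $\tr M_i<2$ except at the isolated zeros of $\ell$. Since $\psi_i(V_0)\le0$, we get $\psi_i(v)\le0$ for all $v$, first away from these zeros and then on the whole interval by continuity. Thus $\psi(v)\le2\beta_i\le2\Theta$.

\medskip
\noindent{\bf Case: $P$ has a root in $(b,a)$.}

\smallskip
Since $P(a)>0$ and $P(c)\ge0$, the roots of $P$ satisfy $c\le\lambda_-<\lambda_+$ and $b<\lambda_+<a$. If $x$ vanished somewhere on the extremal, (\ref{Pid}) would give $P\ge0$ on $[b,a]$, which is false. So $x$ has constant sign. We take $i=1$. The first component of the chord is $x_0+x\ne0$, and so $\ell$ never vanishes.

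Write $\lambda=\lambda_1$ in the form
\[
\lambda=a-(a-\lambda_+)\sin^2\theta,\qquad \theta'=\tfrac12\sqrt{(\lambda-b)(\lambda-\lambda_-)},\qquad\theta(0)=0 .
\]
Since $0<\theta'\le\lambda/2=\beta_1'$, the assumption $\Theta<\pi$ implies $\theta<\pi$. Define
\[
G(\lambda)=\frac{\lambda}{\sqrt{(\lambda-b)(\lambda-\lambda_-)}}\cdot\frac{\lambda-c}{\lambda-\lambda_-}.
\]
Both factors are positive and nonincreasing on $[\lambda_+,a]$, so $G_\lambda:=\dd G/\dd\lambda\le0$.

For $\theta<\pi/2$, formula (\ref{trace}) applies, with $K_1=\frac2{a-\lambda_+}\int_0^\theta G\sec^2\theta\,\dd\theta$. Integration by parts turns it into
\begin{equation}\label{lib}
2-\tr M_1=\frac{2\ell^2\theta'\sin\theta}{h_0h}\left(G\sin\theta+2(a-\lambda_+)\cos\theta\int_0^\theta G_\lambda\sin^2\theta\,\dd\theta\right).
\end{equation}
Both sides are analytic in $\tau$, so (\ref{lib}) holds for all $\tau$.

For $0<\theta<\pi/2$ we have $\tr M_1<2$ by (\ref{trace}). For $\pi/2\le\theta<\pi$, the first term in the parentheses in (\ref{lib}) is positive and the second is nonnegative, so again $\tr M_1<2$. Thus $\psi_1(v)$ never vanishes while $0<\theta<\pi$. By (\ref{wedge}), $\psi_1(V_0)<0$ for small $\tau>0$. Hence $\psi_1(v)<0$ throughout this range, and $\psi(v)<2\beta_1\le2\Theta$.

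This proves (\ref{angle}) and the lemma. \qed

\end{document}
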